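\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bR{\mathbb R}
\newcommand\bE{\mathbb E}
\newcommand\bP{\mathbb P}
\newcommand\cI{\mathcal I}
\newcommand\cH{\mathcal H}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cP{\mathcal P}
\newcommand\cS{\mathcal S}
\newcommand\cC{\mathcal C}
\newcommand\tr{\operatorname{tr}}
\newcommand\rank{\operatorname{rank}}
\newcommand{\kld}[2]{\mathrm D_{\mathrm{KL}}\left(#1\parallel#2\right)}

\title{The memory cost of a projection:\\ asymptotically optimal one-pass summaries\\ of weak observations in a Bayesian setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

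\begin{document}
\maketitle

\begin{abstract}
A random field with a finite second moment is observed at $n$ independent random locations, in
Gaussian noise scaled so that the total information stays bounded. The observations are read once,
with a memory of $c\log_2 n$ bits. We determine the limit as $n\to\infty$ of the largest mutual
information between the final content of the memory and a parameter of interest. The result holds
for every fixed prior and forward model of this kind, and every $c>0$ such that $2c$ is not an
integer. Although the memory may be updated by arbitrary nonlinear rules, the limit depends on $c$
only through the integer $r=\lfloor 2c\rfloor$. For summaries that do not depend on the order of the
observations, it is exactly the information carried by the best linear projection of rank $r$. For
general one-pass summaries, it is exactly the information carried by projections of rank $r$ that
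are changed, with feedback, from one batch of observations to the next. For Gaussian linear models
the first value is given by a generalized eigenvalue problem and, when the noise is white, the second
by a water-filling formula. The proofs rest on a bound of independent interest: the normalized
Fisher information of any such summary has trace at most $r+o(1)$. No rate of convergence is
obtained.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a parameter $X$ has to be inferred from observations $O_1,\dots,O_n$ that are too many
to be stored. They are read one at a time, and only a summary $M_i=f_i(M_{i-1},O_i)$ with at most $N$
possible values is kept. The best summary solves
\begin{equation}
\label{eq:problem}
\min_{f_1,\dots,f_n}\ \bE\,\kld{P(X\mid O_1,\dots,O_n)}{P(X\mid M_n)}.
\end{equation}
This criterion equals $\cI(X,(O_i)_{i\le n})-\cI(X,M_n)$, where $\cI$ is the mutual information. No
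structure is imposed on the maps $f_i$.

The usual approach is to restrict the search to linear projections $W=V^TY$ of the vector of
observed values. Giraldi, Le Ma\^itre, Hoteit and Knio~\cite{Giraldi} showed that, in a Gaussian
linear model, the most informative projection of rank $r$ solves a generalized eigenvalue problem,
and that nothing is lost once $r$ reaches the rank of the model. They applied the method to nonlinear
models without a guarantee, and left its use on streams of data for future work. Gradient-based error
bounds for nonlinear models were obtained in~\cite{Baptista}, random projections are analyzed
in~\cite{Geppert}, and adaptively chosen linear measurements in~\cite{Braun}. These works do not
determine whether another kind of summary could do better with the same memory.

Inference with a finite memory has been studied at least since Hellman and Cover~\cite{Hellman}.
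Many lower bounds come from communication arguments~\cite{BGMNW,Dudeja}, which have also been related
to statistical queries~\cite{SVW} and to compressive sensing~\cite{Acharya}. A typical ingredient is
that a message of $b$ bits carries a Fisher information of trace $O(b)$ when the score is
sub-Gaussian~\cite{Barnes}. Such a bound does not see that an accumulator has to grow with the
length of the stream, and it is void for a fixed model when $b$ is of order $\log n$.

This growth was established by Braverman, Garg and Woodruff~\cite{BGW}, in the work closest to the
present one. They proved that $\Omega(\log n)$ bits are needed to find the majority of $n$ random
coins in one pass, with a direct sum version for several coins. The memory needed to detect a given
bias was then found up to constant factors in~\cite{BGZ}, and several passes were treated
in~\cite{BGLWWZ}. Such results cannot identify the optimal summary, since a constant factor on the
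memory changes the number of projections that can be afforded.

A different line of work shows that streaming algorithms can be replaced by linear
sketches~\cite{LNW,HLY}. It concerns algorithms that are correct on worst-case streams with deletions
or modular updates, and does not apply to a summary that only has to perform well on random data.

In this work, Problem~\eqref{eq:problem} is solved asymptotically when the observations are many and
individually weak: they are taken at independent random locations, in Gaussian noise, and the total
signal-to-noise ratio is held fixed. The prior and the forward model are fixed, and arbitrary apart
from a second moment condition. Let $N=\lfloor n^c\rfloor$, where $2c$ is not an integer, and let
$r=\lfloor 2c\rfloor$. The first contribution is that the best order-independent summary retains, in
the limit, exactly as much information as the best projection of rank $r$
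(Theorem~\ref{th:oi}). In this regime the restriction to linear maps made in~\cite{Giraldi} therefore
costs nothing, even for nonlinear models. The second contribution is the exact limit for all one-pass
summaries, which is attained by switching between projections of rank $r$
(Theorem~\ref{th:stream}). In both cases each $\frac12\log_2n$ bits buy one projection, and a
fraction of this amount buys nothing. The third contribution is the bound on the Fisher information
behind these results (Theorem~\ref{th:fisher}), which holds for any independent and identically
distributed observations with a square integrable score.

Section~\ref{sec:model} defines the model, the summaries and the projections.
Section~\ref{sec:results} states the main results. They are applied to linear regression in
Section~\ref{sec:linear} and to nonlinear models in Section~\ref{sec:nonlinear}.
Section~\ref{sec:conclusions} discusses their limitations, and the appendices contain the proofs.

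\section{Model with weak observations}
\label{sec:model}

\subsection{Observations}

Let $\varpi$ be a probability measure on a standard Borel space of locations, such that
$\cH=L^2(\varpi)$ is infinite dimensional. An example is the uniform distribution on a domain. Let
$(X,S)$ be a random pair, where $X$ takes values in a standard Borel space and $S$ in $\cH$. The only
assumption on its distribution is
\begin{equation*}
\bE\|S\|^2<\infty.
\end{equation*}
The observations are $O_i=(z_i,Y_i)$, with
\begin{equation}
\label{eq:model}
Y_i=\frac{S(z_i)}{\sqrt n}+E_i,\qquad z_i\sim\varpi,\quad E_i\sim\mathcal N(0,1),\quad 1\le i\le n,
\end{equation}
where $(X,S)$, the $z_i$ and the $E_i$ are independent. We write $\bP_s$ for the distribution given
$S=s$. Logarithms are natural unless a base is shown.

The typical case is $S=A(X)+F$, where $A$ is a forward model and $F$ is the spatially correlated part
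of the noise. Nuisance parameters may also enter $S$. After multiplication by $\sqrt n$,
Equation~\eqref{eq:model} describes a fixed field sampled more and more finely in a spatial white
noise of fixed intensity. It also describes a fixed noise level and a prior uncertainty of order
$n^{-1/2}$, as when a forecast is about as accurate as the data to be assimilated.

\subsection{Summaries}

A \emph{summary with $N$ states} consists of a set of at most $N$ states, an initial state $M_0$, and
measurable maps $f_1,\dots,f_n$ defining $M_i=f_i(M_{i-1},O_i)$. The maps may depend on $n$ and on the
model, and their computational cost is not restricted. The locations are part of the stream, and only
$M_n$ is available at the end.

The summary is \emph{order-independent} if $f_i=f$ for all $i$ and
\begin{equation}
\label{eq:commute}
f(f(a,o),o')=f(f(a,o'),o)\quad\text{for all states $a$ and observations $o,o'$}.
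\end{equation}
This includes every sum $\sum_i\psi(O_i)$ with values in a finite commutative monoid, such as
histograms, maxima of quantized features and modular sums of nonlinear features. We set
\begin{equation*}
\cI_n^{\rm oi}(N)=\sup_{\text{order-independent}}\cI(X,M_n)
\quad\text{and}\quad
\cI_n^{\rm st}(N)=\sup_{\text{all summaries}}\cI(X,M_n),
\end{equation*}
both suprema being over summaries with $N$ states. Drawing the maps at random does not increase these
values, as is seen by conditioning on the draw.

\subsection{Projections}

Let $V=(v_1,\dots,v_r)$ be an orthonormal family of $\cH$, and let
$V^*s=(\langle v_j,s\rangle)_{j\le r}$. Given $S$, the statistics $n^{-1/2}\sum_iv_j(z_i)Y_i$ converge
in distribution to $V^*S+\zeta$, where $\zeta$ denotes an independent standard normal vector. The
value of the best projection is
\begin{equation*}
\cP_r=\sup_V\ \cI(X,V^*S+\zeta).
\end{equation*}
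Let $\cI_\infty$ be the information obtained when $V$ is a complete orthonormal basis. Then
$\cP_r\uparrow\cI_\infty$. The next result identifies $\cP_r$ with the limit of the optimization
problem of~\cite{Giraldi}.

\begin{proposition}
\label{prop:limit}
As $n\to\infty$, we have $\cI(X,(O_i)_{i\le n})\to\cI_\infty<\infty$ and
\begin{equation*}
\sup_V\ \cI(X,V^TY\mid z_1,\dots,z_n)\longrightarrow\cP_r,
\end{equation*}
where $V\in\bR^{n\times r}$ may depend on all the locations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The stream can also be cut into $k$ equal batches, with a different projection for each. A
\emph{batch scheme of rank $r$} is the corresponding limit experiment,
\begin{equation}
\label{eq:batch}
W_j=k^{-1/2}V_j^*S+\zeta_j,\qquad 1\le j\le k,
\end{equation}
where the $\zeta_j$ are independent standard normal vectors and $V_j$ is an orthonormal family of
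size $r$ depending measurably on $W_1,\dots,W_{j-1}$. We set
\begin{equation*}
\cS_r=\sup\ \cI(X,(W_1,\dots,W_k)),
\end{equation*}
the supremum being over $k$ and over all such schemes. We have $\cP_0=\cS_0=0$ and
$\cP_r\le\cS_r\le\cI_\infty$. The last inequality holds because the sum of $k$ completely observed
batches is a sufficient statistic.

\section{Optimal summaries}
\label{sec:results}

\subsection{Realization of projections by counters}

A projection can be accumulated in an integer counter. The increments have to be rounded at a scale
slightly below one, while their sum fluctuates at the scale $\sqrt n$. Slightly more than $\sqrt n$
states per projection are thus enough.

\begin{proposition}
\label{prop:counters}
If $N_n/n^{r/2}\to\infty$, then $\liminf\cI^{\rm oi}_n(N_n)\ge\cP_r$ and
$\liminf\cI^{\rm st}_n(N_n)\ge\cS_r$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counters}.
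\end{proof}

The memory is needed only during the pass. With all the data at hand, any given accuracy
in~\eqref{eq:problem} is reached with a number of states independent of $n$, by quantizing finitely
many projections. No converse to Proposition~\ref{prop:counters} can therefore follow from the size of
the final state alone.

\subsection{Fisher information of a summary}

If $\xi(O_i)$ is the score of one observation in a regular parametric model, the score of the summary
is $\bE(\sum_i\xi(O_i)\mid M_n)$. The next theorem bounds the trace of its Fisher information. It does
not use the model~\eqref{eq:model}.

\begin{theorem}
\label{th:fisher}
Let $O_1,O_2,\dots$ be independent and identically distributed in a standard Borel space, and let
$\xi$ be an $\bR^d$-valued function such that $\xi(O_1)$ has mean $0$ and covariance $I_d$. Let $r\ge0$
be an integer and $0<c<(r+1)/2$. Then
\begin{equation*}
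\limsup_{n\to\infty}\ \sup\ \frac1n\,\bE\,\Big|\bE\Big(\sum_{i=1}^n\xi(O_i)\ \Big|\ M_n\Big)\Big|^2\le r,
\end{equation*}
where the supremum is over all summaries with at most $n^c$ states.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fisher}.
\end{proof}

The proof zooms in on a random time through dyadic intervals. The Fisher information matrix that the
summary retains about the current interval is a bounded submartingale, so it hardly changes at most
scales. At such a scale, the state has to follow a Brownian motion whose covariance is this matrix.
That costs half a bit per nonzero eigenvalue, however small the eigenvalue is, and there are
$\log_2n$ scales.

The idea of adding up information over dyadic time scales, while tracking the variance of the
conditional expectation of the sum, is due to~\cite{BGW}. The passage to a limit at a typical scale is
modeled on the local entropy averages of fractal geometry~\cite{HS}. The Brownian limit gives the
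exact constant, and the submartingale gives the rounding to an integer.

\subsection{Order-independent summaries}

\begin{theorem}
\label{th:oi}
Consider the model~\eqref{eq:model} with $\bE\|S\|^2<\infty$. Let $r\ge0$ be an integer, and assume
that
\begin{equation}
\label{eq:budget}
N_n/n^{r/2}\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log N_n}{\log n}<\frac{r+1}2.
\end{equation}
Then $\lim_{n\to\infty}\cI_n^{\rm oi}(N_n)=\cP_r$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:oi}.
\end{proof}

By Proposition~\ref{prop:limit}, the value of Problem~\eqref{eq:problem} over order-independent
summaries converges to $\cI_\infty-\cP_r$. The search over all nonlinear update rules is thus reduced
to a search over subspaces of dimension $r$.

\subsection{General one-pass summaries}

\begin{theorem}
\label{th:stream}
Under the assumptions of Theorem~\ref{th:oi}, $\lim_{n\to\infty}\cI_n^{\rm st}(N_n)=\cS_r$.
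\end{theorem}
\begin{proof}
See Appendix~\ref{app:stream}.
\end{proof}

A general summary can round its counters to a few bits at the end of a batch and reuse them in other
directions. The theorem says that this is asymptotically the only advantage that it has.

\begin{remark}
\label{rem:coin}
For $r=0$, the theorem says that a summary with $n^{1/2-\delta}$ states, $\delta>0$, retains no
information in the limit. The proof also applies to coins of bias $\pm a/\sqrt n$ with $a$ fixed (see
the end of Appendix~\ref{app:stream}). Guessing the sign with a fixed positive advantage therefore
requires $(\frac12-o(1))\log_2n$ bits, which is what a counter uses. This gives the leading constant
for the coin problem of~\cite{BGW,BGZ} at this bias.
\end{remark}

\section{Application to Bayesian linear regression}
\label{sec:linear}

Let $S=BX+F$, where $X$ is a Gaussian vector in $\bR^q$, $B:\bR^q\to\cH$ is linear, and $F$ is an
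independent Gaussian element of $\cH$ with covariance $C_F$. Let $C_A$ be the covariance of $BX$, and
let $C_E=I+C_F$. We denote by $\nu_1\ge\nu_2\ge\dots$ the nonzero eigenvalues of
\begin{equation*}
C_Av=\nu\,C_Ev,
\end{equation*}
completed by zeros.

\begin{corollary}
\label{cor:linear}
Under condition~\eqref{eq:budget},
\begin{equation*}
\lim_{n\to\infty}\cI_n^{\rm oi}(N_n)=\frac12\sum_{i=1}^r\log(1+\nu_i).
\end{equation*}
If moreover $F=0$, then
\begin{equation}
\label{eq:water}
\lim_{n\to\infty}\cI_n^{\rm st}(N_n)=\max\Big\{\frac12\sum_{i=1}^q\log(1+\kappa_i\nu_i)\ ;\
0\le\kappa_i\le1,\ \sum_{i=1}^q\kappa_i\le r\Big\}.
\end{equation}
\end{corollary}
\begin{proof}
For a finite dimensional Gaussian linear model, the largest information carried by $r$ projections is
$\frac12\sum_{i\le r}\log(1+\nu_i)$, where the $\nu_i$ are the generalized eigenvalues of the signal and
noise covariances~\cite[Section~3.3]{Giraldi}. We apply this in a finite dimensional subspace
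containing a given $V$ and the range of $C_E^{-1}B$. The nonzero eigenvalues are unchanged by this
restriction, and we obtain the value of $\cP_r$.

Let $F=0$, and consider a batch scheme. The operator $k^{-1}\sum_jV_jV_j^*$ lies between $0$ and $I$
and has trace $r$. Let $K$ be its $q\times q$ matrix on the leading eigenvectors of $C_A$, and let
$\Delta=\operatorname{diag}(\sqrt{\nu_i})$. The posterior is Gaussian, and the information of the
scheme is $\frac12\bE\log\det(I+\Delta K\Delta)$. By Hadamard's inequality this is at most
$\frac12\bE\sum_i\log(1+K_{ii}\nu_i)$, hence at most the maximum in~\eqref{eq:water}. Conversely, an
admissible $\kappa$ is a convex combination of vectors in $\{0,1\}^q$ with at most $r$ ones. Sharing
the batches among the corresponding sets of eigenvectors approaches its value.
\end{proof}

The eigenvectors of~\cite{Giraldi} are thus asymptotically optimal among all order-independent
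summaries. They need not be optimal on a stream. For $F=0$ and $r\ge1$, the first-order conditions
in~\eqref{eq:water} show that the two limits coincide if and only if
\begin{equation*}
\nu_{r+1}\le\frac{\nu_r}{1+\nu_r}.
\end{equation*}
If all $q$ eigenvalues equal $\nu$ and $r\le q$, the limits are $\frac r2\log(1+\nu)$ and
$\frac q2\log(1+r\nu/q)$. For $q=30$, $\nu=100$ and $r=1$, these are about $2.3$ and $22.0$ nats.

\section{Application to nonlinear problems}
\label{sec:nonlinear}

Let $S=A(X)$ for a measurable forward model $A$. Let $d_A\le\infty$ be the dimension of the affine span
of the support of $S$. For a linear model, $d_A$ is at most the number of parameters.

\begin{proposition}
\label{prop:lossless}
If $r\ge d_A$, then $\cP_r=\cS_r=\cI_\infty$. If $r<d_A$, then $\cS_r<\cI_\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lossless}.
\end{proof}

With $N=\lfloor n^c\rfloor$, the value of Problem~\eqref{eq:problem} therefore tends to zero if
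$c>d_A/2$, and stays bounded away from zero if $c<d_A/2$. The threshold depends on the span of the
predictions, even though a summary is free to adapt to the data.

Consider for instance a log-normal model of the type used in~\cite{Giraldi},
\begin{equation*}
A(x)(z)=\exp\Big(\sum_{j=1}^qx_j\psi_j(z)\Big),
\end{equation*}
with a nondegenerate Gaussian prior, uniform locations in a closed square, continuous $\psi_j$ and a
nonconstant $\psi_1$. The functions $\exp(t\psi_1)$, $t\in\bR$, are linearly independent, so that
$d_A=\infty$. Even for $q=1$, no summary of $O(\log n)$ bits makes the expected Kullback-Leibler
divergence vanish under the scaling~\eqref{eq:model}. Since $\cP_r\uparrow\cI_\infty$, any budget with
$\log N_n/\log n\to\infty$ does.

\section{Conclusions and perspectives}
\label{sec:conclusions}

\subsection{Conclusions}

For weak observations at random locations, the information that can be retained in one pass is a step
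function of the memory exponent. The steps can only occur at multiples of $\frac12\log_2n$ bits. The
levels are the values of optimal projection problems, with one fixed subspace for order-independent
summaries and a controlled sequence of subspaces in general.

\subsection{Perspectives}

The proofs use compactness and give no rate, so they do not say how large $n$ must be for a given
model. At a step, for instance when $N_n$ is a constant multiple of $n^{r/2}$, they only place the
limit points between the two adjacent levels. The random order of the locations, the single pass and
the boundedness of the total information are all used. Exact limits for several passes, or for a
filter whose state moves during the pass, are not addressed here. Finally, the theorems reduce the
design of a summary to the computation of $\cP_r$ or $\cS_r$, but they do not provide an efficient
algorithm for this computation in nonlinear models.

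\appendix

\section{Proof of Proposition~\ref{prop:limit}}
\label{app:limit}

We first reduce all limit statements to a simpler model. Call a Markov kernel $(Q_s)_{s\in\cH}$
\emph{regular} if $\kld{Q_s}{Q_{s'}}\le\frac12\|s-s'\|^2$ for all $s,s'$. The
observations~\eqref{eq:model}, all their functions, the projections of finite or infinite rank and the
batch schemes define regular kernels, by the chain rule and data processing. Their information is at
most $\frac12\bE\|S\|^2$.

\begin{lemma}
\label{lem:finite}
For every $\varepsilon>0$ there is a function $S'$ of $S$, whose values are finitely many bounded
elements of $\cH$, such that $|\cI(X,R)-\cI(X,R')|\le\varepsilon$ for every regular kernel, where
$R\sim Q_S$ and $R'\sim Q_{S'}$.
\end{lemma}
\begin{proof}
Choose a finitely valued function $S_1$ of $S$ with $\bE\|S-S_1\|^2\le\delta^2$. Then choose $S'$ of the
stated form with $\bE\|S-S'\|^2\le\delta'^2\le\delta^2$. With $H$ the Shannon entropy, the chain rule
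gives
\begin{equation*}
\cI(X,R)=\cI(X,S_1)-H(S_1\mid R)+H(S_1\mid R,X)+\cI(X,R\mid S_1),
\end{equation*}
and similarly for $R'$. We have
$0\le\cI(X,R'\mid S_1)\le\bE\,\kld{Q_{S'}}{Q_{S_1}}\le2\delta^2$, and the same bound holds for $R$. By
Pinsker's inequality, the laws of $(X,S_1,R)$ and $(X,S_1,R')$ are within $\delta'/2$ in total
variation. A conditional entropy of $S_1$ is uniformly continuous for this distance, with a modulus
that depends only on the number of values of $S_1$. It remains to choose $\delta$ and then $\delta'$.
\end{proof}

The bound is uniform in the kernel, hence in $n$ and in the summary. In the proofs of
Propositions~\ref{prop:limit} and~\ref{prop:counters} and of Theorems~\ref{th:oi}
and~\ref{th:stream}, we therefore assume that $S$ takes finitely many bounded values $s$, with
probabilities $\mu_s>0$. Let $b=(b_1,\dots,b_d)$ be an orthonormal basis of their span, which we
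identify with $\bR^d$. The function $b$ is bounded.

If a statistic $R$ has likelihood ratios $L=(L_s)_s$ with respect to its law under $\bP_0$, then
\begin{equation}
\label{eq:Phi}
\cI(X,R)=\bE_0\Phi(L),\qquad \Phi(L)=\int L_x\log\frac{L_x}{\bar L}\,dP_X(x),
\end{equation}
where $L_x=\sum_s\bP(S=s\mid X=x)L_s$ and $\bar L=\sum_s\mu_sL_s$. The function $\Phi$ is continuous,
and $0\le\Phi(L)\le\bar L\log(1/\min_s\mu_s)$. We set
\begin{equation*}
\varphi(g,K)=\Phi\Big(\big(e^{s^Tg-s^TKs/2}\big)_s\Big),\qquad
\mathcal J(K)=\bE\,\varphi(K^{1/2}\zeta,K)=\cI(X,K^{1/2}S+\zeta).
\end{equation*}
The function $\mathcal J$ is bounded and continuous. It is nondecreasing for the order of positive
semidefinite matrices, by data processing. An observation $US+\zeta$ has information
$\mathcal J(U^TU)$. Since a matrix $0\le\Gamma\le I$ is dominated by the projector onto its range,
\begin{equation}
\label{eq:Pr}
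\cP_r=\max\{\mathcal J(\Gamma);\ 0\le\Gamma\le I,\ \rank\Gamma\le r\},
\end{equation}
and the maximum is attained at a projector.

Given the locations, $Y=US+E$, where $U$ has rows $b(z_i)^T/\sqrt n$, and $G=U^TU\to I_d$ in
probability. The information of $Y$ is $\mathcal J(G)$. Write $U=U_0G^{1/2}$, where $U_0$ has
orthonormal columns. If $V$ has orthonormal columns, as we may assume, then $V^TY$ has information
$\mathcal J(G^{1/2}\Gamma G^{1/2})$ with $\Gamma=U_0^TVV^TU_0$. This $\Gamma$ is admissible
in~\eqref{eq:Pr}, and every projector of rank at most $r$ is obtained in this way. Both limits follow by
bounded convergence.\qed

\section{Proof of Proposition~\ref{prop:counters}}
\label{app:counters}

Let $r\ge1$ and fix a batch scheme. Under $\bP_0$ the $W_j$ are independent standard normal vectors,
and the likelihood ratio is
\begin{equation}
\label{eq:batchLR}
L_s=\exp\Big(\langle s,g\rangle-\frac12\langle s,Ks\rangle\Big),\qquad
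g=k^{-1/2}\sum_jV_jW_j,\quad K=k^{-1}\sum_jV_jV_j^*.
\end{equation}
Call a grid a partition of $\bR^r$ into finitely many dyadic cubes and the complement of their union.
Each $V_j$ is a limit in $\bP_0$-probability of orthonormal families that depend only on the cells of
$W_1,\dots,W_{j-1}$ in some grid. By~\eqref{eq:Phi} and Fatou's lemma, we may assume that the $V_j$ have
this form, at the price of an arbitrarily small loss of information. After refining the grid, the
cells of $W_1,\dots,W_k$ carry almost as much information as these vectors. It is thus enough to build
a summary that produces cells whose law converges to the right one under each $\bP_s$.

Use batches of length $\ell=\lfloor n/k\rfloor$, and ignore the remaining observations. Let $h=h_n\to0$
and $Q=2\lceil\sqrt n/h^2\rceil+1$. The state consists of the cells of the completed batches and of $r$
counters modulo $Q$. During a batch, the counter of the current direction $v$ is increased by the
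integer nearest to $v(z_i)Y_i/h$, with ties rounded toward zero. At the end of the batch, the counters
are read as integers in $(-Q/2,Q/2)$ and multiplied by $h/\sqrt\ell$. The cell of the resulting vector
is stored and the counters are reset. There are $O(n^{r/2}h^{-2r})$ states, which is at most $N_n$ if
$h\to0$ slowly enough.

Under $\bP_s$ and given the earlier batches, the exact sums $\ell^{-1/2}\sum_iv(z_i)Y_i$ converge in law
to $\mathcal N(k^{-1/2}V_j^*s,I_r)$. The rounding error on $v(z_i)Y_i$ is at most $h$. It is centered
under $\bP_0$ by symmetry, so its mean under $\bP_s$ is at most $h\|s\|/\sqrt n$ in absolute value, by
Pinsker's inequality. The normalized sum of the errors is therefore $O(h)$ in $L^2$. The reduction
modulo $Q$ has no effect unless a normalized sum exceeds $1/h$ in absolute value. Since the boundaries
of the cells are null sets, the law of the stored cells converges as required.

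For $k=1$ we keep only the counters, and compute the cell from the final state. This summary is
order-independent.\qed

\section{Proof of Theorem~\ref{th:fisher}}
\label{app:fisher}

We assume $r<d$, since the statement is otherwise trivial. Let $\cF_t=\sigma(O_1,\dots,O_t)$. For an
interval of integers $J=(t,t']$, set
\begin{equation*}
\xi_J=\sum_{i\in J}\xi(O_i),\qquad u_J=\bE(\xi_J\mid\cF_t,M_{t'}),\qquad
\Gamma_J=\frac1{|J|}\,\bE(u_Ju_J^T\mid\cF_t),
\end{equation*}
with $u_\emptyset=0$. Then $u_J$ is a function of $(M_t,M_{t'})$, $\Gamma_J$ is a function of $M_t$, and
$0\le\Gamma_J\le I$.

The variables $|\xi_J|^2/|J|$ are uniformly integrable, because they converge in law as
$|J|\to\infty$ and have the same mean as their limit. By Jensen's inequality, we obtain the following
fact.
\begin{quote}
(UI)\quad The variables $|u_J|^2/|J|$ are uniformly integrable over all intervals, all summaries and
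all values of the state at the start of $J$.
\end{quote}

\begin{lemma}
\label{lem:split}
If $J=(t,t']$ is cut into consecutive intervals $I_1,\dots,I_m$, then the $u_{I_j}$ are martingale
differences, and their sum is the conditional expectation of $\xi_J$ given $\cF_t$ and the states at
the ends of the $I_j$. Moreover, $e=\sum_ju_{I_j}-u_J$ satisfies
\begin{equation}
\label{eq:split}
\bE(ee^T\mid\cF_t)=\sum_j|I_j|\,\bE(\Gamma_{I_j}\mid\cF_t)-|J|\,\Gamma_J.
\end{equation}
\end{lemma}
\begin{proof}
Each $u_{I_j}$ is known at the end of $I_j$ and is centered given the observations before $I_j$. Once
$M_t$ is known, the event that the states at the ends of the $I_j$ take prescribed values is an
intersection of events, each involving the observations of only one interval. Given this event the
intervals remain independent, and the law of each depends only on the states at its two ends. This
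proves the second claim. It follows that $u_J=\bE(\sum_ju_{I_j}\mid\cF_t,M_{t'})$, and
\eqref{eq:split} is the Pythagorean identity.
\end{proof}

Consider now a stream of length $2^D$. Let $T$ be uniform on $\{0,\dots,2^D-1\}$ and independent of the
observations. For $0\le k\le D$, set
\begin{equation*}
\ell_k=2^{D-k},\quad t_k=\ell_k\lfloor T/\ell_k\rfloor,\quad J_k=(t_k,t_k+\ell_k],\quad
\Gamma_k=\Gamma_{J_k},\quad \cG_k=\sigma(t_k,O_1,\dots,O_{t_k}).
\end{equation*}
The $\cG_k$ form a filtration, $\cG_0$ is trivial, and $\Gamma_k$ is $\cG_k$-measurable. Given $\cG_k$,
the interval $J_{k+1}$ is a half of $J_k$ chosen independently of the observations.
Equation~\eqref{eq:split} thus gives
\begin{equation}
\label{eq:sub}
\bE(\Gamma_{k+1}\mid\cG_k)\ge\Gamma_k.
\end{equation}
We denote by $\lambda_{r+1}$ the $(r+1)$-th largest eigenvalue.

\begin{lemma}
\label{lem:rank}
Let $c<(r+1)/2$ and $\eta>0$. As $D\to\infty$, uniformly over the summaries with at most $2^{cD}$ states,
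\begin{equation*}
\bP\big(\lambda_{r+1}(\Gamma_k)\ge\eta\ \text{ for all }0\le k\le D\big)\longrightarrow0.
\end{equation*}
\end{lemma}
\begin{proof}
Suppose that this event has probability at least $p>0$ along a sequence of summaries with
$D\to\infty$. Let $\bP'$ be the probability conditioned on it, so that $\bP'\le\bP/p$. The variables
$u_J$ and $\Gamma_J$ keep their definitions under $\bP$.

\emph{Step 1: local quantities.} Let $L=\lfloor\sqrt D\rfloor$ and $0\le k\le D-L$. Cut $J_k$ into $2^L$
equal intervals $I_j$, and set
\begin{equation*}
w_k(x)=\ell_k^{-1/2}\sum_{j\le x2^L}u_{I_j},\qquad x_k=\frac{t_{k+L}-t_k}{\ell_k},\qquad
\hat w_k=\ell_k^{-1/2}u_{(t_k,T]}.
\end{equation*}
We use four nonnegative $\cG_k$-measurable variables:
\begin{itemize}
\item $\alpha_k=\bE\big(\tr\Gamma_{k+L}-\tr\Gamma_k+\|\Gamma_{k+L}-\Gamma_k\|_{\rm Fro}^2\mid\cG_k\big)$;
\item $\beta_k$, the Kullback-Leibler divergence of $\bP'(\cdot\mid\cG_k)$ with respect to
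$\bP(\cdot\mid\cG_k)$, both restricted to $\cG_{k+L}$;
\item $\gamma_k=\bE'\big(|\hat w_k-w_k(x_k)|^2\mid\cG_k\big)$;
\item $\iota_k$, the mutual information between $(T,M_T)$ and $\cG_{k+1}$ under $\bP'(\cdot\mid\cG_k)$.
\end{itemize}

By~\eqref{eq:sub} and $\Gamma_k\ge0$, for $k'\ge k$ we have
$\bE\|\Gamma_{k'}-\Gamma_k\|_{\rm Fro}^2\le\bE\tr\Gamma_{k'}^2-\bE\tr\Gamma_k^2$. The sequence
$\bE\tr(\Gamma_k+\Gamma_k^2)$ is thus nondecreasing, with values in $[0,2d]$, and its increment from $k$
to $k+L$ bounds $\bE\alpha_k$. Similarly, the divergence of $\bP'$ with respect to $\bP$ on $\cG_k$ is
nondecreasing and at most $\log(1/p)$, and its increment is $\bE'\beta_k$. Finally, $(T,M_T)$ takes at
most $2^{(1+c)D}$ values. Summing over $k$ and using the chain rule for the information, we get
\begin{equation}
\label{eq:sums}
\sum_k\bE\alpha_k\le2dL,\qquad\sum_k\bE'\beta_k\le L\log\frac1p,\qquad
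\sum_k\bE'\iota_k\le(1+c)D\log2.
\end{equation}

To bound $\gamma_k$, condition on $\cG_k$ and on $T$, and let $v(I)$ be the conditional expectation of
$|u_I|^2$ under $\bP$. Refine the partition $(I_j)$ by cutting at $T$. By~\eqref{eq:split}, the mean
squared distance between $u_{(t_k,T]}$ and the sum of the $u_I$ over the pieces before $T$ is
\begin{equation*}
\sum_{I\text{ before }T}v(I)-v((t_k,T])\ \le\ \sum_{\text{all pieces}}v(I)-v(J_k)
\ \le\ \sum_jv(I_j)-v(J_k)+d\,\ell_k2^{-L}.
\end{equation*}
The first inequality is the subadditivity of $v$, which follows from~\eqref{eq:split}. The second uses
$v(I)\le d|I|$ for the two new pieces. The right-hand side is at most $\ell_k(\alpha_k+d2^{-L})$. The
sum over the pieces before $T$ differs from $\ell_k^{1/2}w_k(x_k)$ by $u_{(t_{k+L},T]}$, whose mean
square is at most $d\,\ell_k2^{-L}$. Therefore
\begin{equation}
\label{eq:gamma}
\bE'\gamma_k\le p^{-1}\,\bE|\hat w_k-w_k(x_k)|^2\le p^{-1}\big(2\bE\alpha_k+4d2^{-L}\big).
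\end{equation}

\emph{Step 2: choice of a scale.} By~\eqref{eq:sums} and~\eqref{eq:gamma}, the average over $k$ of
$\bE'(\alpha_k+\beta_k+\gamma_k)$ is at most some positive $\varepsilon_D\to0$. The average of
$\bE'\big(\iota_k+\varepsilon_D^{-1/2}(\alpha_k+\beta_k+\gamma_k)\big)$ is then at most
$(1+c)\log2+o(1)$. For each $D$, we can thus fix a scale $k$ and a value of
$(t_k,O_1,\dots,O_{t_k})$, outside any given $\bP'$-null set, such that
\begin{equation}
\label{eq:good}
\alpha_k,\beta_k,\gamma_k\to0,\qquad\limsup\iota_k\le(1+c)\log2,\qquad\lambda_{r+1}(\Gamma_k)\ge\eta.
\end{equation}
All laws are now conditioned on this value. Along a subsequence, $\Gamma_k$ converges to a matrix
$\Gamma$ of rank at least $r+1$.

\emph{Step 3: the limit.} Under $\bP$, the process $w_k$ is a martingale with predictable covariance
$2^{-L}\sum_{j\le x2^L}\Gamma_{I_j}$. Since
$2^{-L}\sum_j\bE\|\Gamma_{I_j}-\Gamma_k\|_{\rm Fro}^2\le\alpha_k$, this covariance tends to $x\Gamma$ in
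probability. Lindeberg's condition follows from (UI). By the martingale functional central limit
theorem~\cite[Theorem~VIII.3.33]{JS}, $w_k$ converges in law to a Brownian motion $w$ with covariance
$\Gamma$. The variable $x_k$ is independent of $w_k$ and converges in law to a uniform variable $x$ on
$[0,1]$. With $\chi_k=1_{\{x_k\ge1/2\}}$ and $\chi=1_{\{x\ge1/2\}}$, we obtain
\begin{equation*}
\big(x_k,\,w_k(x_k),\,\chi_k,\,\chi_kw_k(\tfrac12)\big)\ \Longrightarrow\
\big(x,\,w(x),\,\chi,\,\chi w(\tfrac12)\big).
\end{equation*}
The left-hand side is $\cG_{k+L}$-measurable. As $\beta_k\to0$, Pinsker's inequality gives the same
convergence under $\bP'$. As $\gamma_k\to0$, we may then replace $w_k(x_k)$ by $\hat w_k$.

The pair $(x_k,\hat w_k)$ is a function of $(T,M_T)$, because $t_k$ and $M_{t_k}$ are fixed. The pair
$(\chi_k,\chi_kw_k(\frac12))$ is $\cG_{k+1}$-measurable. By data processing and the lower
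semicontinuity of the mutual information under weak convergence,
\begin{align*}
\liminf\iota_k&\ge\cI\Big(\big(x,w(x)\big),\big(\chi,\chi w(\tfrac12)\big)\Big)\\
&=\log2+\frac{\rank\Gamma}2\int_{1/2}^1\log\frac x{x-1/2}\,dx
=\Big(1+\frac{\rank\Gamma}2\Big)\log2.
\end{align*}
Here $\log2$ is the information carried by $x$, and the second term is the information between $w(x)$
and $\chi w(\frac12)$ given $x$. Comparing with~\eqref{eq:good} gives $c\ge(r+1)/2$, a contradiction.
\end{proof}

We now prove the theorem. By~\eqref{eq:sub}, $\tr\Gamma_k$ is a submartingale bounded by $d$. Stop it the
first time it is at most $r+\eta$, or at $k=D$. Optional stopping gives
\begin{equation*}
\tr\Gamma_0\le r+\eta+d\,\bP(\tr\Gamma_k>r+\eta\ \text{ for all }k).
\end{equation*}
On the last event $\lambda_{r+1}(\Gamma_k)\ge\eta/d$ for all $k$, since $\Gamma_k\le I$. By
Lemma~\ref{lem:rank}, $\tr\Gamma_0\le r+o(1)$ uniformly over the summaries. This is the theorem for
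powers of two.

For a general $n$, let $\ell$ be the largest power of two not exceeding $n/\log n$. For large $n$ we have
$n^c\le\ell^{c'}$, with a fixed $c'<(r+1)/2$. On an interval of length $\ell$, a summary started from any
given state is again a summary. Hence
\begin{equation}
\label{eq:trace}
\tr\Gamma_J\le r+o(1)\quad\text{uniformly over intervals $J$ of length $\ell$ and starting states}.
\end{equation}
We cut the stream into such intervals and a remainder of length less than $\ell=o(n)$, and
apply~\eqref{eq:split}.\qed

\section{Proof of Theorem~\ref{th:oi}}
\label{app:oi}

By Proposition~\ref{prop:counters}, only the upper bound remains. We use the finitely valued model of
Appendix~\ref{app:limit} and work under $\bP_0$. The observations are then independent and identically
distributed, with a law that does not depend on $n$. The score $\xi(O_i)=b(z_i)Y_i$ has mean $0$ and
covariance $I_d$.

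Let $\ell$ be as in~\eqref{eq:trace}. Cut the stream into intervals $I_1,\dots,I_m$ of length $\ell$ and a
shorter remainder $I_{m+1}$, so that $m\to\infty$ and $m\ell/n\to1$. Let $R_j$ be the state reached by
reading $I_j$ from a state $a_j$, where $a_j$ is a function of $R_1,\dots,R_{j-1}$ to be specified. In
this appendix and the next, $u_j$ and $\Gamma_j$ denote $u_{I_j}$ and $\Gamma_{I_j}$ for this starting
state. Set
\begin{equation*}
g_n=\frac1{\sqrt n}\sum_{j=2}^mu_j,\qquad K_n=\frac\ell n\sum_{j=2}^m\Gamma_j.
\end{equation*}
The pairs $(g_n,K_n)$ are tight, since $K_n\le I$ and $\bE_0|g_n|^2\le d$.

\begin{lemma}
\label{lem:lan}
If $(g_n,K_n)$ converges in law to $(g,K)$ along a subsequence, then
$\cI(X,(R_1,\dots,R_{m+1}))\to\bE\varphi(g,K)$ along this subsequence.
\end{lemma}
\begin{proof}
Fix a value $s$ of $S$, and let $\Lambda_J$ be the likelihood ratio of the observations in $J$. Since $b$
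is bounded,
\begin{equation*}
\bE_0\Lambda_J^2=\big(\bE\,e^{(s^Tb(z_1))^2/n}\big)^{|J|}=\big(1+|s|^2/n+O(n^{-2})\big)^{|J|}.
\end{equation*}
Moreover $\bE_0(\Lambda_J\xi_J)=|J|s/\sqrt n$. Therefore
\begin{equation}
\label{eq:expansion}
\bE_0\Big(\Lambda_J-1-\frac{s^T\xi_J}{\sqrt n}\Big)^2=\bE_0\Lambda_J^2-1-\frac{|J||s|^2}n
=O\Big(\frac{|J|^2}{n^2}\Big).
\end{equation}
The likelihood ratio of $(R_j)_j$ is $L_s=\prod_j(1+y_j)$, where $1+y_j$ is the conditional expectation
of $\Lambda_{I_j}$ given $R_j$ and the earlier observations. By~\eqref{eq:expansion},
$y_j=s^Tu_j/\sqrt n+e_j$, where the $e_j$ are martingale differences with
$\sum_j\bE_0e_j^2=O(\ell/n)\to0$.

By (UI), $\max_j|u_j|/\sqrt n\to0$ in probability. The weak law for uniformly integrable martingale
differences gives $n^{-1}\sum_{j=2}^m(u_ju_j^T-\ell\Gamma_j)\to0$ in probability. Up to terms that vanish
in probability, we thus have $\max_j|y_j|=0$, $\sum_jy_j=s^Tg_n$ and $\sum_jy_j^2=s^TK_ns$. It follows
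that
\begin{equation}
\label{eq:lan}
\log L_s-s^Tg_n+\tfrac12s^TK_ns\longrightarrow0\quad\text{in probability}.
\end{equation}
Each $L_s$ is a conditional expectation of $\Lambda_{(0,n]}$, so it is bounded in $L^2$. Hence $\Phi(L)$
is uniformly integrable, and the lemma follows from~\eqref{eq:Phi}.
\end{proof}

Consider a sequence of order-independent summaries with $N_n$ states. Write $a\cdot\omega$ for the state
reached from $a$ by reading a word $\omega$ of observations. By~\eqref{eq:commute},
$a\cdot\omega\omega'=a\cdot\omega'\omega$. We choose
\begin{equation*}
a_1=M_0\qquad\text{and}\qquad a_j=R_1=M_\ell\quad\text{for all }j\ge2.
\end{equation*}
If $a\cdot\omega_j=a\cdot\omega_j'$, then replacing $\omega_j$ by $\omega'_j$ does not change
$a\cdot\omega_2\cdots\omega_{m+1}$, as is seen by moving this word to the front. Hence $M_n$ is a function
of $(R_1,\dots,R_{m+1})$.

Let $\Gamma(a,t)$ be the matrix $\Gamma_J$ of an interval of length $t$ read from the state $a$. For a
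fixed word $\omega$ and a random word $\omega'$, the state $(a\cdot\omega)\cdot\omega'=(a\cdot\omega')\cdot\omega$
is a function of $a\cdot\omega'$. Conditioning on less reduces the covariance of a conditional
expectation, so that
\begin{equation*}
\Gamma(a\cdot\omega,t)\le\Gamma(a,t).
\end{equation*}
Together with~\eqref{eq:split}, this gives $\Gamma(a,2t)\le\Gamma(a,t)$. Apply the construction of
Appendix~\ref{app:fisher} to the first interval, of length $\ell=2^D$. The matrix at scale $k$ satisfies
\begin{equation*}
\Gamma(M_{t_k},\ell_k)\ge\Gamma(M_\ell,\ell_k)\ge\Gamma(M_\ell,\ell).
\end{equation*}
If $r<d$, Lemma~\ref{lem:rank} therefore shows that $\lambda_{r+1}(\Gamma(M_\ell,\ell))\to0$ in
probability. In all cases, every subsequence has a further subsequence along which
$\Gamma(M_\ell,\ell)$ converges in law to a random matrix $\Gamma$ with $0\le\Gamma\le I$ and
$\rank\Gamma\le r$.

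Given $M_\ell$, the vectors $u_2,\dots,u_m$ are independent, identically distributed and centered, with
covariance $\ell\,\Gamma(M_\ell,\ell)$. By (UI), the central limit theorem holds uniformly in $M_\ell$.
Thus $(g_n,K_n)$ converges in law to $(\Gamma^{1/2}\zeta,\Gamma)$, with $\zeta$ independent of $\Gamma$.
Data processing, Lemma~\ref{lem:lan} and~\eqref{eq:Pr} give
$\limsup\cI(X,M_n)\le\bE\mathcal J(\Gamma)\le\cP_r$ along this subsequence, which concludes the
proof.\qed

\section{Proof of Theorem~\ref{th:stream}}
\label{app:stream}

Again only the upper bound remains. We use the setting of Appendix~\ref{app:oi} with $a_1=M_0$ and
$a_j=R_{j-1}$, so that $R_{m+1}=M_n$. The set
\begin{equation*}
\cC_r=\{\Gamma\in\bR^{d\times d};\ 0\le\Gamma\le I,\ \tr\Gamma\le r\}
\end{equation*}
is compact. Since $r$ is an integer, it is the convex hull of the orthogonal projectors of rank at most
$r$. By~\eqref{eq:trace}, the distance from $\Gamma_j$ to $\cC_r$ tends to zero, uniformly in $j\le m$ and
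in the outcome. The rest of the proof is a standard approximation argument for relaxed
controls~\cite{KD}.

\emph{Step 1: a limiting martingale.} For $t\in[0,1]$, let $g_n(t)$ and $K_n(t)$ be the sums defining
$g_n$ and $K_n$, restricted to $j\le mt$. Then $g_n(\cdot)$ is a martingale with predictable covariance
$K_n(\cdot)$, and $0\le K_n(t')-K_n(t)\le(t'-t+1/m)I$ for $t\le t'$. A sequence of square integrable
martingales started at zero is tight if the traces of the predictable covariances are tight with
continuous limits~\cite[Theorem~VI.4.13]{JS}. The jumps of $g_n(\cdot)$ vanish by (UI). Every subsequence
therefore has a further subsequence along which the two processes converge in law to continuous
processes $g(\cdot)$ and $K(\cdot)$.

By Lemma~\ref{lem:split}, $g_n(t)$ is a conditional expectation of $n^{-1/2}\xi_J$ for an interval $J$,
so $|g_n(t)|^2$ is uniformly integrable. Hence $g$ and $gg^T-K$ are martingales in the filtration
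generated by $(g,K)$. The difference quotients of $K$ belong to $\cC_r$, so that
$K(t)=\int_0^t\Gamma(\tau)\,d\tau$ for a predictable process $\Gamma(\cdot)$ with values in $\cC_r$. By the
representation theorem for continuous martingales with an absolutely continuous
covariance~\cite[Theorem~3.4.2]{KS}, we can write $g(t)=\int_0^t\Gamma(\tau)^{1/2}\,dw(\tau)$ for a
standard Brownian motion $w$ on an extension of the filtered space. Lemma~\ref{lem:lan} gives, along the
subsequence,
\begin{equation*}
\limsup\cI(X,M_n)\le\bE\varphi(g(1),K(1)).
\end{equation*}

\emph{Step 2: piecewise constant controls.} For each $k$, choose $k'$ and a finite $1/k$-net of $\cC_r$
whose elements are averages of $k'$ projectors of rank at most $r$. On the interval $((j-1)/k,j/k]$, let
$\Gamma^k$ be a point of the net nearest to the average of $\Gamma$ over the preceding interval, with a
fixed choice for $j=1$. Then $\Gamma^k\to\Gamma$ in $L^1(dt\,d\bP)$. Set
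\begin{equation*}
g^k=\int_0^1(\Gamma^k)^{1/2}\,dw,\qquad K^k=\int_0^1\Gamma^k\,dt.
\end{equation*}
By the It\^o isometry and bounded convergence, $(g^k,K^k)\to(g(1),K(1))$ in probability. Since $\varphi$
is continuous and nonnegative, Fatou's lemma gives
$\bE\varphi(g(1),K(1))\le\liminf_k\bE\varphi(g^k,K^k)$.

\emph{Step 3: batch schemes.} The pair $(g^k,K^k)$ is the final position of a controlled Markov chain
with $k$ steps and finitely many actions. Given the past, the action $\Gamma$ adds a
$\mathcal N(0,\Gamma/k)$ vector to the first component and $\Gamma/k$ to the second. By backward
induction, the expected final value of $\varphi$ is maximized by a policy that is a measurable function
of the step and of the current position.

We realize this policy with $kk'$ batches, using in each step the $k'$ projectors whose average is the
chosen action. Under $\bP_0$, the pair $(g,K)$ of~\eqref{eq:batchLR} then evolves exactly as the
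controlled chain. By~\eqref{eq:Phi}, the information of this scheme is the expected final value of
$\varphi$. Completing the projectors to rank $r$ in $\cH$ can only increase it. Hence
$\bE\varphi(g^k,K^k)\le\cS_r$, and the theorem follows.\qed

\medskip
For Remark~\ref{rem:coin}, take $O_i=\xi(O_i)\in\{-1,1\}$ and $\Lambda_J=\prod_{i\in J}(1+sO_i/\sqrt n)$.
Equation~\eqref{eq:expansion} holds, hence so does~\eqref{eq:lan}. For $r=0$,
Equation~\eqref{eq:trace} gives $K_n\to0$ and $g_n\to0$. Thus $L_s\to1$ in probability and, being
bounded in $L^2$, also in $L^1$. The laws of $M_n$ under the two signs therefore merge in total
variation.

\section{Proof of Proposition~\ref{prop:lossless}}
\label{app:lossless}

If $r\ge d_A$, the projection onto the direction of the affine span is a sufficient statistic, and
$\cP_r=\cI_\infty$.

Let $r<d_A$, and suppose that the information of a sequence of batch schemes of rank $r$ tends to
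$\cI_\infty$. Regard each scheme as a function of the completely observed batches. Let $\mu$ be the law
of $S$. Let $\pi$ and $\pi_\infty$ be the densities with respect to $\mu$ of the posteriors given the
scheme and given the complete batches. Since $S$ is a function of $X$, the loss of information is
$\bE\,\kld{\pi_\infty\mu}{\pi\mu}$. The functional $a(\pi)=(\int\sqrt\pi\,d\mu)^2$ satisfies
\begin{equation*}
|a(\pi)-a(\pi_\infty)|\le2\,\|\sqrt\pi-\sqrt{\pi_\infty}\|_{L^2(\mu)}
\le2\,\kld{\pi_\infty\mu}{\pi\mu}^{1/2},
\end{equation*}
so that $\bE a(\pi)-\bE a(\pi_\infty)\to0$.

We have $\bE a(\pi)=\iint\bE_0\sqrt{L_sL_{s'}}\,d\mu(s)\,d\mu(s')$. Let $\bar s=(s+s')/2$ and
$\delta=s-s'$. By~\eqref{eq:batchLR}, $\sqrt{L_sL_{s'}}=L_{\bar s}\,e^{-\langle\delta,K\delta\rangle/8}$,
and the same formula holds for the complete batches with $K=I$. Therefore
\begin{equation*}
\iint\bE_0\Big[L_{\bar s}\Big(e^{-\langle\delta,K\delta\rangle/8}-e^{-\|\delta\|^2/8}\Big)\Big]
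\,d\mu(s)\,d\mu(s')\longrightarrow0.
\end{equation*}
The integrand is nonnegative because $K\le I$. Moreover
$\bE_0|\log L_{\bar s}|\le\|\bar s\|+\frac12\|\bar s\|^2$ for every scheme. Hence
$\|(I-K)^{1/2}\delta\|\to0$ in probability under $\mu\otimes\mu\otimes\bP_0$.

Take $r+1$ independent copies of $\delta$, independent of $K$. Since $d_A>r$, they are linearly
independent with positive probability. On this event, let $e_1,\dots,e_{r+1}$ be their Gram-Schmidt
orthonormalization. Then $\|(I-K)^{1/2}e_i\|\to0$ in probability on this event, so that
$\sum_i\langle e_i,Ke_i\rangle\to r+1$. This contradicts $\tr K=r$.\qed

\begin{thebibliography}{99}

\bibitem{Acharya}
J.~Acharya, C.~L. Canonne, Z.~Sun and H.~Tyagi.
The role of interactivity in structured estimation.
In \emph{Proc. COLT}, 2022. arXiv:2203.06870.

\bibitem{Baptista}
R.~Baptista, Y.~Marzouk and O.~Zahm.
Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic
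perspective. arXiv:2207.08670, 2022.

\bibitem{Barnes}
L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur.
Lower bounds for learning distributions under communication constraints via Fisher information.
\emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem{Braun}
G.~Braun, S.~Pokutta and Y.~Xie.
Info-Greedy sequential adaptive compressed sensing.
\emph{IEEE J. Sel. Top. Signal Process.}, 9, 2015. arXiv:1407.0731.

\bibitem{BGLWWZ}
M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~P. Woodruff and J.~Zhang.
A new information complexity measure for multi-pass streaming with applications.
In \emph{Proc. STOC}, 2024.

\bibitem{BGMNW}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen and D.~P. Woodruff.
Communication lower bounds for statistical estimation problems via a distributed data processing
inequality. In \emph{Proc. STOC}, 2016. arXiv:1506.07216.

\bibitem{BGW}
M.~Braverman, S.~Garg and D.~P. Woodruff.
The coin problem with applications to data streams.
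In \emph{Proc. FOCS}, 2020.

\bibitem{BGZ}
M.~Braverman, S.~Garg and O.~Zamir.
Tight space complexity of the coin problem.
In \emph{Proc. FOCS}, 2021.

\bibitem{Dudeja}
R.~Dudeja and D.~Hsu.
Statistical-computational trade-offs in tensor PCA and related problems via communication complexity.
\emph{Ann. Statist.}, 52, 2024. arXiv:2204.07526.

\bibitem{Geppert}
L.~N. Geppert, K.~Ickstadt, A.~Munteanu, J.~Quedenfeld and C.~Sohler.
Random projections for Bayesian regression.
\emph{Stat. Comput.}, 27, 2017.

\bibitem{Giraldi}
L.~Giraldi, O.~P. Le~Ma\^itre, I.~Hoteit and O.~M. Knio.
Optimal projection of observations in a Bayesian setting.
\emph{Comput. Statist. Data Anal.}, 124, 2018. arXiv:1709.06606.

\bibitem{Hellman}
M.~E. Hellman and T.~M. Cover.
Learning with finite memory.
\emph{Ann. Math. Statist.}, 41, 1970.

\bibitem{HS}
M.~Hochman and P.~Shmerkin.
Local entropy averages and projections of fractal measures.
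\emph{Ann. of Math.}, 175, 2012.

\bibitem{HLY}
K.~Hosseini, S.~Lovett and G.~Yaroslavtsev.
Optimality of linear sketching under modular updates.
In \emph{Proc. CCC}, 2019.

\bibitem{JS}
J.~Jacod and A.~N. Shiryaev.
\emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem{KS}
I.~Karatzas and S.~E. Shreve.
\emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{KD}
H.~J. Kushner and P.~Dupuis.
\emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, second edition,
2001.

\bibitem{LNW}
Y.~Li, H.~L. Nguyen and D.~P. Woodruff.
Turnstile streaming algorithms might as well be linear sketches.
In \emph{Proc. STOC}, 2014.

\bibitem{SVW}
J.~Steinhardt, G.~Valiant and S.~Wager.
Memory, communication, and statistical queries.
In \emph{Proc. COLT}, 2016.

\end{thebibliography}

\end{document}
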